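# DISTRIBUTED ZEROTH-ORDER OPTIMIZATION: OPTIMAL CONVERGENCE RATES BEYOND LINEAR SPEEDUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed zeroth-order optimization, $N$ agents on a time-varying network minimize the sum of their private Lipschitz convex costs in dimension $d$, and each agent may evaluate its own cost $T$ times. For $d\lesssim T\lesssim d^2$, the best known error is of order $\sqrt{Nd/T}$. This corresponds to a linear speedup and is optimal for stochastic costs. We show that exact function values permit more. Up to logarithmic factors, the minimax error is $\min\{\sqrt{Nd/T},\,d^{3/2}/T\}$, so the error of the sum stops growing with the number of agents. For strongly convex costs it is $\min\{d/T,\,d^3/(NT^2)\}$. The new upper bounds come from a randomized bundle method, and the lower bounds hold for all randomized algorithms with unlimited communication. We also give a synchronous variant that uses one evaluation per agent per round and attains the error $d^{5/2}/T$, up to logarithms.

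## 1 INTRODUCTION

When a cost comes from a simulator or an experiment, its values may be available while its gradient is not. If the cost is split among the agents of a network, each agent pays for the evaluations of its own part. The basic question is how small the global error can be after $T$ evaluations per agent.

Yuan et al. (2024) studied this question for deterministic convex costs on time-varying networks. Their algorithm MAZOPA has error $\mathcal O(d/T^{1/4})$ with one evaluation per round and $\mathcal O(\sqrt{d/T})$ with two. Under strong convexity the two-point rate becomes $\mathcal O(d\ln T/T)$. These are the rates of the corresponding centralized methods, with constants that grow at least linearly in $N$. Averaging independent gradient estimates reduces that growth to $\sqrt N$ in the convex case. We show that all but a logarithmic dependence on $N$ can be removed, and we determine the optimal rate.

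### 1.1 PROBLEM DEFINITION

The agents $\mathcal V=\{1,\dots,N\}$ wish to solve

$$
\text{minimize}\quad f(x):=\sum_{i=1}^N f_i(x)\qquad\text{subject to}\quad x\in\mathcal X\subset\mathbb R^d. \tag{1}
$$

Only agent $i$ can evaluate $f_i$, and evaluations are exact. We write $x^\star$ for a minimizer and $f^\star=f(x^\star)$. In round $t$, messages travel along the links of a directed graph $\mathcal G(t)$.

**Assumption 1** *For some integer $B$, the union of $\mathcal G(kB+1),\dots,\mathcal G(kB+B)$ is strongly connected for every $k\ge0$.*

In a *broadcast*, the agents relay their new data until everyone has all of it. Let $D$ be a known bound on the number of rounds this takes. One can always take $D=NB$, since a message that has not reached everyone gains a recipient in each block.

**Assumption 2** *The set $\mathcal X$ is compact and convex, has nonempty interior, and lies in a ball of radius $R$.*

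An unbounded set can be intersected with a ball known to contain a minimizer.

An algorithm has *budget $T$* if every agent makes at most $T$ evaluations. It is *synchronous* if it also ends within $T$ rounds and makes at most one evaluation per agent per round, as one-point MAZOPA does. We do not charge for message length or local computation. Our algorithms use considerably more of both than MAZOPA.

### 1.2 FUNCTION CLASSES

- $\mathcal F_{\mathsf{lip}}(L,\mathcal X)$ consists of the convex functions that are $L$-Lipschitz on $\mathcal X$.
- $\mathcal F_{\mathsf{sc}}(\mu,\mathcal X)$ consists of the functions $g$ for which $g-\frac\mu2\|\cdot\|^2$ is convex on $\mathcal X$.

No smoothness is assumed. The letters $c,C$ denote positive absolute constants, and $a_+=\max\{a,0\}$. For a failure probability $\beta\in(0,1)$, put $\Lambda=\ln(eNdT/\beta)$.

### 1.3 CONTRIBUTIONS AND RELATED WORK

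**Contributions.** We introduce MAZOB, a multi-agent zeroth-order bundle method, and determine the minimax error for both classes up to logarithms. We then give a synchronous variant whose error also depends on $N$ only logarithmically. Table 1 summarizes the results.

Table 1: Error of the sum $f$ for $d\lesssim T\lesssim d^2$. Logarithms are omitted, as are the network terms of earlier bounds. The synchronous rates require $T\gtrsim Dd$.

| | Lipschitz class | Strongly convex class |
|---|---|---|
| Two-point MAZOPA | $N\sqrt{d/T}$ | $Nd/T$ |
| Linear speedup | $\sqrt{Nd/T}$ | $d/T$ |
| Budget $T$ (Theorems 1, 2) | $\min\{\sqrt{Nd/T},\ d^{3/2}/T\}$ | $\min\{d/T,\ d^3/(NT^2)\}$ |
| Lower bound (Theorem 3) | $\min\{\sqrt{Nd/T},\ d^{3/2}/T\}$ | $\min\{d/T,\ d^3/(NT^2)\}$ |
| Synchronous (Theorem 4) | $\min\{\sqrt{Nd/T},\ d^{5/2}/T\}$ | $\min\{d/T,\ d^5/(NT^2)\}$ |

The range of $T$ is the relevant one. For $T\le d/4$, growth of order $\sqrt N$ is unavoidable by Theorem 3. Beyond $d^2$, up to logarithms, cutting-plane methods converge geometrically (Protasov, 1996; Lee et al., 2018).

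**Related Work.** Minibatching gives the linear speedup $\sqrt{Nd/T}$ (Gasnikov et al., 2022; see also Patel et al., 2023). Duchi et al. (2015) show that this rate cannot be improved with stochastic two-point feedback. On time-varying networks, Lobanov et al. (2023) use randomized smoothing. Kovalev et al. (2024) and Divilkovskiy & Gasnikov (2026) obtain optimal dimension-free communication bounds for subgradient methods. To our knowledge, all earlier bounds for (1) in the range of Table 1 grow at least as $\sqrt N$ in the Lipschitz class.

For a single function, near-quadratic exact-value lower bounds are due to Kerger (2026) for deterministic algorithms and to Zhang et al. (2026) for randomized ones. Our matching lower bounds reduce to a version of the latter result, which we prove for completeness.

MAZOB draws on several known ideas:

- the gap reduction of level bundle methods (Lemaréchal et al., 1995);
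- sampling of components in low dimension (Clarkson, 1995) and control variates (Johnson & Zhang, 2013);
- truncated linear models (Asi & Duchi, 2019);
- Gaussian-weighted centroids, as used for chasing nested convex bodies (Bubeck et al., 2020).

The $\sqrt{Nd/T}$ branch of our bounds uses a cutting-plane method with isotropic noise, in the manner of Marsden et al. (2025). The new rate is the other branch.

## 2 THE MAZOB ALGORITHM AND ITS CONVERGENCE RATES

In the algorithms and proofs we translate and rescale so that $L=1$ and $\mathcal X$ lies in the unit ball.

### 2.1 DISTRIBUTED ZEROTH-ORDER ORACLES

Fix the tolerance $\nu=e^{-C\Lambda}$ with $C$ sufficiently large.

**Definition 1** *A tangent of $f_i$ at $x$ is a $1$-Lipschitz affine function $a$ such that $a\le f_i$ on $\mathcal X$ and $a(x)\ge f_i(x)-2\nu$.*

To work at an interior point $x$, agent $i$ evaluates $f_i$ at a random point $x'$ very close to $x$. Each further evaluation measures one directional derivative at $x'$ to within $\nu$. A tangent therefore costs $d+1$ evaluations, all inside $\mathcal X$. Lemma 1 makes this precise.

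### 2.2 THE MAZOB ALGORITHM

Each agent holds an affine minorant $\ell_i$ of its cost. Their sum gives a lower bound on $f^\star$, and each epoch shrinks the gap between this bound and the best value found. At each step only a random fraction $q$ of the agents compute a tangent. Below, $C_0$ is a large absolute constant.

---

**Algorithm 1** MAZOB

**Require:** $n=\lceil C_0d\Lambda\rceil$, $J=\lceil C_0\Lambda\rceil$, $q=\min\{1,T/(8dnJ)\}$, $\varepsilon=16\sqrt d\,nJ/T$.

**Initialize:** At a common interior point, each agent evaluates $f_i$, computes a tangent $\ell_i$, and broadcasts both.

Repeat for $J$ epochs:

1. Set $\underline f=\min_{\mathcal X}\sum_i\ell_i$ and $\ell=\sum_i\ell_i-\underline f$. Let $\Delta$ be the smallest observed value of $f$ minus $\underline f$. Stop if $\Delta\le\varepsilon$.
2. For $t=1,\dots,n$:
   - (a) Let $x_t$ be the mean of the density $p_t$ on $\mathcal X$ proportional to
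   $$w_t(y)=\exp\Big(-\tfrac d2\|y\|^2-\sum_{s<t}\phi_s(y)\Big).$$
   - (b) Each agent evaluates and broadcasts $f_i(x_t)$. If $f(x_t)\le\underline f+\frac34\Delta$, begin the next epoch.
   - (c) Each agent independently draws $b_{i,t}\sim\mathrm{Bernoulli}(q)$. If $b_{i,t}=1$, it computes and broadcasts a tangent $a_{i,t}$ at $x_t$. Set
   $$\phi_t=\frac1\Delta\Big(\ell+\frac1q\sum_i b_{i,t}\,(a_{i,t}-\ell_i)_+\Big).$$
3. Replace each $\ell_i$ by a convex combination of itself and agent $i$'s new tangents. Choose these combinations jointly to maximize $\min_{\mathcal X}\sum_i\ell_i$.

An agent that would exceed $2qn$ tangents in an epoch sets $b_{i,t}=0$.

**Output:** the point $\hat x$ with the smallest observed value of $f$.

---

All agents perform the same computations on the broadcast data and return the same point.

The Gaussian factor in $w_t$ is what yields the exponent $3/2$. Under $p_t$, a $\sqrt d$-Lipschitz function fluctuates by only a constant. An agent with a large residual $f_i(x_t)-\ell_i(x_t)$ therefore makes proportionally large progress on the rare occasions when it is sampled.

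### 2.3 MAIN RESULTS

Define
$$
\psi=\min\Big\{\Lambda\sqrt{\frac{Nd}T},\ \frac{\Lambda^2d^{3/2}}T\Big\}.
$$

**Theorem 1** *Let Assumptions 1 and 2 hold, let $f_i\in\mathcal F_{\mathsf{lip}}(L,\mathcal X)$ for all $i$, and let $T\ge Cd\Lambda^2$. Algorithm 1 has budget $T$ and uses $\mathcal O(Dd\Lambda^2)$ communication rounds. With probability at least $1-\beta$,*
$$
f(\hat x)-f^\star\le CLR\,\frac{\Lambda^2d^{3/2}}{T}.
$$
*Running the method of Lemma 4 instead whenever its bound is smaller gives the error $CLR\psi$ with the same resources.*

Under strong convexity we restart on shrinking balls, following the multistage idea of Hazan & Kale (2011) that Yuan et al. also use.

**Theorem 2** *Suppose in addition that $f_i\in\mathcal F_{\mathsf{sc}}(\mu,\mathcal X)$ for all $i$ and that $T\ge Cd\Lambda^3$. The restarted method has budget $T$ and uses $\mathcal O(Dd\Lambda^3)$ communication rounds. With probability at least $1-\beta$,*
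$$
f(\hat x)-f^\star\le \frac{CL^2\psi^2}{N\mu}=\frac{CL^2}{\mu}\min\Big\{\frac{\Lambda^2d}{T},\ \frac{\Lambda^4d^3}{NT^2}\Big\}.
$$

Taking $\beta=(2NT)^{-3}$ gives the same bounds in expectation. Both are optimal up to logarithms.

**Theorem 3** *Let $d\ge2$. Consider any randomized algorithm with budget $T$, unlimited communication, and output $\hat x\in\mathcal X$, where $\mathcal X$ is a ball of radius $R$. Put*
$$
\underline\psi=\min\Big\{\frac1{\ln d}\sqrt{\frac{Nd}T},\ \frac{d^{3/2}}{T\ln^2d}\Big\}.
$$

*(i) If $d\le T\le cd^2/\ln^2d$, some costs in $\mathcal F_{\mathsf{lip}}(L,\mathcal X)$ force $\mathbb Ef(\hat x)-f^\star\ge cLR\underline\psi$.*

*(ii) In the same range, for a suitable $R$, some costs in $\mathcal F_{\mathsf{lip}}(L,\mathcal X)\cap\mathcal F_{\mathsf{sc}}(\mu,\mathcal X)$ force $\mathbb Ef(\hat x)-f^\star\ge cL^2\underline\psi^2/(N\mu)$.*

*(iii) If $T\le d/4$, some linear $L$-Lipschitz costs force $\mathbb Ef(\hat x)-f^\star\ge cLR\sqrt N$.*

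## 3 SYNCHRONOUS MAZOB: ONE EVALUATION PER ROUND

In Algorithm 1, a sampled agent makes $d+1$ evaluations while the others wait. We now remove this waiting.

### 3.1 THE ALGORITHM

During an epoch the agents use rough gradient estimates. They compute tangents only at its end, all at the same time. Since their gradients may cancel in the sum, the agents are split into two groups whose slopes can be detected above the noise.

Let $\Sigma_t$ be the covariance of $p_t$, and put $\Omega_t=(I+n^{-2}\Sigma_t^{-1})^{-1}$. At step $t$, agent $i$ draws its point $x'_{i,t}$ near $x_t$. Write
$$
g_i=\nabla f_i(x'_{i,t})-\nabla\ell_i,\qquad r_i=f_i(x_t)-\ell_i(x_t),
$$
and let $\gamma_i(u)$ be the measured value of $\langle g_i,u\rangle$. A *sign vector* is uniform on $\{-1,1\}^d$. Below, $C_1$ and $C_2$ are large absolute constants.

---

**Algorithm 2** Synchronous MAZOB

**Require:** $n,J$ as before, $m=\lfloor T/(8nJ)\rfloor$, $\varepsilon=C_2n\sqrt d/m$.

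Run Algorithm 1 with step 2(c) replaced by the following.

- (c1) Agent 1 broadcasts independent sign vectors $z_1,\dots,z_m$. With $u_j=\Omega_t^{1/2}z_j$, the agents measure and broadcast all $\gamma_i(u_j)$.
- (c2) Let $u$ maximize $\sum_i|\gamma_i(u_j)|$ among the $u_j$, and let $\hat\Gamma$ be the maximum. Set $S=\{i:\gamma_i(u)\ge0\}$ and $s_t=\Delta+C_1(\hat\Gamma/m)^{1/2}$.
- (c3) Using fresh private sign vectors $z_{ij}$, agent $i$ broadcasts
$$\hat g_i=\frac1m\sum_{j=1}^m\gamma_i(\Omega_t^{1/2}z_{ij})\,\Omega_t^{-1/2}z_{ij}.$$
- (c4) With $\hat a_A(y)=\sum_{i\in A}(r_i+\langle\hat g_i,y-x_t\rangle)$, set
$$\phi_t=\frac\ell\Delta+\frac{(\hat a_S)_++(\hat a_{\mathcal V\setminus S})_+}{s_t}.$$

Just before step 3, each agent draws $m$ independent uniform indices $t\in\{1,\dots,n\}$. It computes tangents at those $x_t$, reusing the points $x'_{i,t}$, and broadcasts them.

---

### 3.2 CONVERGENCE RATES

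**Theorem 4** *Let Assumptions 1 and 2 hold, let $f_i\in\mathcal F_{\mathsf{lip}}(L,\mathcal X)$ for all $i$, and let $T\ge Cd\Lambda^2(D+\Lambda)$. Algorithm 2 and the method of Lemma 4 are synchronous. With probability at least $1-\beta$, the one with the smaller bound satisfies*
$$
f(\hat x)-f^\star\le CLR\,\psi',\qquad \psi'=\min\Big\{\Lambda\sqrt{\frac{Nd}T},\ \frac{\Lambda^3d^{5/2}}T\Big\}.
$$
*If also $f_i\in\mathcal F_{\mathsf{sc}}(\mu,\mathcal X)$ and $T\ge Cd\Lambda^3(D+\Lambda)$, restarting gives the error $CL^2\psi'^2/(N\mu)$.*

By Theorem 3, these rates are optimal up to logarithms when $NT\lesssim d^2$. For larger $N$, the convex bound may exceed the lower bound by a factor of up to $d$, apart from logarithms. We do not close this gap.

## 4 EXAMPLES

We compare the guarantees in two cases, with $L=R=1$ and logarithms omitted. We report no experiments.

**Evaluations.** Let $N\ge d^2$ and let the target error be $\sqrt d$. Linear speedup needs $N$ evaluations per agent, and a cutting-plane method needs $d^2$. MAZOB needs $d$, the cost of learning a single linear function.

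**Rounds.** Let $N\ge d^4$ and $D=\mathcal O(\ln N)$, and let the target error be $d^{3/2}$. Both earlier guarantees need at least $d^2$ synchronous rounds. Algorithm 2 needs $d$.

## 5 CONCLUSIONS

With exact function values, linear speedup is not the limit of distributed zeroth-order optimization. For $d\lesssim T\lesssim d^2$, the optimal error of the sum grows as $\sqrt N$ only until $N\approx d^2/T$, and then stays near $d^{3/2}/T$. It remains open whether a synchronous method attains the exponent $3/2$, and whether short messages suffice.

## REFERENCES

H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

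M. Divilkovskiy and A. Gasnikov. Stochastic decentralized optimization of non-smooth convex and convex-concave problems over time-varying networks. *AAAI*, 2026.

J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

A. Gasnikov et al. The power of first-order smooth optimization for black-box non-smooth problems. *ICML*, 2022.

E. Hazan and S. Kale. Beyond the regret minimization barrier: an optimal algorithm for stochastic strongly-convex optimization. *COLT*, 2011.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.

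M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.

A. Lobanov et al. Non-smooth setting of stochastic decentralized convex optimization problem over time-varying graphs. arXiv:2307.00392, 2023.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*, 2025.

K. K. Patel, L. Wang, A. Saha, and N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023.

V. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 1996.

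R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Yuan, L. Wang, A. Proutiere, and G. Shi. Distributed zeroth-order optimization: convergence rates that match centralized counterpart. *Automatica*, 2024.

H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A KEY LEMMAS

We use four standard facts. See Lovász & Vempala (2007) for the first two, Ledoux (2001) for the third, and Vershynin (2018) for the last.

- **(F1)** Under a log-concave density, every closed half-space containing the mean has mass at least $1/e$.
- **(F2)** Marginals of log-concave functions are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.
- **(F3)** Call a density *$\alpha$-strongly log-concave* if it is $e^{-\alpha\|y\|^2/2}$ times a log-concave function. Under such a density, every $G$-Lipschitz $g$ satisfies $\ln\mathbb Ee^{g-\mathbb Eg}\le G^2/(2\alpha)$.
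- **(F4)** Let $z_{ij}$ be independent sign vectors, let $g_i,v$ be fixed, and put $\sigma^2=\sum_i\|g_i\|^2/m$. By Bernstein's inequality, with probability at least $1-2e^{-\tau}$,
$$
\Big|\sum_i\Big(\frac1m\sum_{j=1}^m\langle g_i,z_{ij}\rangle\langle z_{ij},v\rangle-\langle g_i,v\rangle\Big)\Big|\le C\sigma\|v\|\Big(\sqrt\tau+\frac\tau{\sqrt m}\Big).
$$

The first lemma is a form of the finite-difference argument of Lee et al. (2018).

**Lemma 1** *Let $x$ be interior to $\mathcal X$, let $x'$ be uniform in a ball about $x$, and put $a^\circ(y)=f_i(x')+\langle\nabla f_i(x'),y-x'\rangle$. For a radius and a step $h$ depending only on $x,\mathcal X,\nu$, the following hold.*

*(i) $a^\circ\le f_i$ on $\mathcal X$ and $a^\circ(x)\ge f_i(x)-\nu$.*

*(ii) If $u$ is independent of $x'$ and $\|u\|\le\sqrt d$, then $(f_i(x'+hu)-f_i(x'))/h$ is within $\nu$ of $\langle\nabla f_i(x'),u\rangle$, except with probability $\nu$.*

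*(iii) Except with probability $\nu$, $d+1$ evaluations give a $1$-Lipschitz affine $a$ with $a^\circ-\nu\le a\le a^\circ$ on $\mathcal X$. In particular, $a$ is a tangent.*

*Proof.* Take a radius at most $\nu/2$ such that the doubled ball lies in $\mathcal X$. The gradient exists almost surely, and (i) follows from convexity and the Lipschitz bound.

For (ii), put $Q(z)=(f_i(z+hu)-f_i(z))/h$, so that $|Q|\le\sqrt d$. Convexity gives
$$Q(x'-hu)\le\langle\nabla f_i(x'),u\rangle\le Q(x').$$
The expectations of the outer terms differ by at most $2\sqrt d$ times the total variation distance between $x'$ and $x'-hu$. This is at most $\nu^2$ for small $h$, and Markov's inequality applies.

For (iii), apply (ii) to the coordinate directions with tolerance $\nu/(4d)$. Project the estimated gradient onto the unit ball, and lower the resulting affine function by $\nu/2$. □

The algorithms involve only polynomially many possible measurements. In the analysis we replace each inaccurate one by its exact value. This changes the run with probability at most $\beta/2$, so we may treat the conclusions of Lemma 1 as certain.

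Each $\ell_i$ is then a convex combination of tangents, and the gap never increases. Hence, on $\mathcal X$,

$$
0\le f_i-\ell_i\le4+2\nu,\qquad \ell\ge0,\qquad f(\hat x)-f^\star\le\Delta\le3N. \tag{2}
$$

Every epoch that is run has $\Delta>\varepsilon\ge1/T$.

**Lemma 2 (Progress)** *Let $p$ be a log-concave density on $\mathcal X$ with mean $x$ and covariance $\Sigma$. For convex $\phi\ge0$, put $\delta(\phi)=-\ln\int e^{-\phi}p$.*

*(i) $\delta(\phi)\ge\frac15\min\{1,\phi(x)\}$.*

*(ii) If $p$ is $d$-strongly log-concave and $\phi$ is $\sqrt d$-Lipschitz, then $\delta(\phi)\ge\phi(x)/5$.*

*(iii) If $\phi\ge a$ for an affine $a$ with $a(x)\ge0$ and $\|\Sigma^{1/2}\nabla a\|\ge1$, then $\delta(\phi)\ge1/50$.*

*(iv) If $n\ge d$ and $p(y)\ge e^{-n}\sup p$, then $\|\Sigma^{-1/2}(y-x)\|\le4n$.*

*Proof.* (i) We have $\phi\ge\phi(x)$ on a half-space through $x$. By (F1), $\int e^{-\phi}p\le1-e^{-1}(1-e^{-\phi(x)})$, which gives the claim.

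(ii) By (F3) and Jensen's inequality, $\delta(\phi)\ge\phi(x)-1/2$. Use this when $\phi(x)\ge1$, and use (i) otherwise.

(iii) Under $p$, the variable $a$ is log-concave with variance at least one. By (F1) and (F2), it is at least $1/4$ with probability at least $1/e-1/4$. Thus $\delta(\phi)\ge(1/e-1/4)(1-e^{-1/4})\ge1/50$.

(iv) Let $\lambda=1/(2n)$, $Z\sim p$, and $Z'=(1-\lambda)Z+\lambda y$. Log-concavity gives $p((1-\lambda)z+\lambda y)\ge e^{-1/2}p(z)$. The density of $Z'$ is therefore at most $e^{1/2}(1-\lambda)^{-d}p\le4p$. By Cauchy–Schwarz, for every $w$,
$$\lambda|\langle w,y-x\rangle|=|\mathbb E\langle w,Z'-x\rangle|\le2\|\Sigma^{1/2}w\|.\qquad\square$$

Write $\delta_t$ for $\delta(\phi_t)$ computed under $p_t$. In both algorithms the $\phi_t$ are convex and nonnegative, so $p_t$ is $d$-strongly log-concave.

**Lemma 3 (Volume)** *Let $\rho\ge10^{-5}/(NT)$. If $\sum_{t\le n}\phi_t\le A$ on a subset of $\mathcal X$ of volume at least $\frac12\rho^d\operatorname{vol}\mathcal X$, then $\sum_{t\le n}\delta_t\le A+n/1000$.*

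*Proof.* The sum telescopes to $\ln(\int w_1/\int w_{n+1})$. This is at most $A+d/2+d\ln(1/\rho)+\ln2$, and $C_0$ is large. □

**Lemma 4** *For $T\ge Cd\Lambda^2$, there is a method with error at most $C\Lambda\sqrt{Nd/T}$ with probability at least $1-\beta$. It has $n$ steps, each with one broadcast and at most $T/(2n)$ evaluations per agent.*

*Proof.* Let $m=\lfloor T/(4n)\rfloor\ge\Lambda$ and $\mathcal K_1=\mathcal X$. At the centroid $x_t$ of $\mathcal K_t$, each agent measures its value and $m$ derivatives along private sign vectors. This gives the estimate $\hat g$ of $g=\sum_i\nabla f_i(x'_{i,t})$ appearing in (F4), with $\|\hat g\|\le2Nd$. Keep the part of $\mathcal K_t$ where $\langle\hat g,y-x_t\rangle\le0$, and finally return the best $x_t$.

Let $\rho=1/(NdT)$. By (F1) and the choice of $n$, some step either has $\hat g=0$ or removes a point of $x^\star+\rho(\mathcal X-x^\star)$. At that step $\langle\hat g,x_t-x^\star\rangle\le2\rho\|\hat g\|\le4/T$. Therefore
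$$
f(x_t)-f^\star\le N\nu+4/T+|\langle\hat g-g,x_t-x^\star\rangle|.
$$
Measurement errors contribute at most $2N\nu\sqrt d$ to the last term. By (F4), the rest of it is at most $C\sqrt{N\Lambda/m}$ at all steps, except with probability $\beta/2$. □

## B PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1.** The hypothesis gives $T\ge8nJ$, so $q\ge1/d$ and $qn\ge C_0\Lambda$. An agent makes at most $d+2+J(n+4qnd)\le T$ evaluations, and there are $\mathcal O(nJ)$ broadcasts.

We show that each epoch multiplies the gap by at most $1-1/320$, except with probability $\beta/(2J)$. By (2) and the choice of $J$, the final gap is then at most $\varepsilon=\mathcal O(\Lambda^2d^{3/2}/T)$.

An epoch that ends in step 2(b) multiplies the gap by at most $3/4$. It remains to treat complete epochs. We analyze the process without the cap on tangents. By Chernoff's bound, the cap is exceeded with probability at most $Ne^{-qn/3}$.

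*Step 1: expected progress.* Consider a step that does not end the epoch. Imagine that every agent computes $a_{i,t}$ before the coins are tossed, and condition on these tangents and on the past. Put
$$
X_0=\frac{\ell(x_t)}\Delta,\qquad X_i=\frac{b_{i,t}\,(a_{i,t}-\ell_i)_+(x_t)}{q\Delta},\qquad X=\sum_{i=0}^NX_i=\phi_t(x_t).
$$
The $X_i$ are independent and nonnegative, and
$$\mathbb EX\ge\frac{f(x_t)-\underline f-2N\nu}{\Delta}\ge\frac12.$$
If $q=1$, then $X\ge1/2$, and Lemma 2(i) gives $\delta_t\ge1/10$.

Suppose $q<1$. Then $\Delta>\varepsilon=2/(q\sqrt d)$, so each function $(a_{i,t}-\ell_i)_+/(q\Delta)$ is $\sqrt d$-Lipschitz. Apply Lemma 2(i) to $\phi_t$ and Lemma 2(ii) to each sampled term. Since $\delta$ is monotone,
$$
\delta_t\ge\frac{U_t}5,\qquad U_t:=\max\Big\{\min\{1,X\},\ \max_{i\ge1}X_i\Big\}.
$$

We claim that $\mathbb EU_t\ge1/8$. This is clear if $\mathbb P(X>1)\ge1/2$. Otherwise let $\mathcal A=\{X\le1+\max_{i\ge1}X_i\}$, on which $X\le2U_t$. For $i\ge1$, the event $\mathcal A$ contains $\{X-X_i\le1\}$, which is independent of $X_i$ and has probability at least $1/2$. Thus $\mathbb E[X_i\mathbf 1_{\mathcal A}]\ge\mathbb EX_i/2$, and the same holds for the constant $X_0$. It follows that
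$$\mathbb EU_t\ge\tfrac12\mathbb E[X\mathbf 1_{\mathcal A}]\ge\tfrac14\mathbb EX\ge\tfrac18.$$

*Step 2: total progress.* By (2), $U_t\le M:=3\sqrt d$. Set $U_t=1$ after an early end of the epoch. Conditionally on the past,
$$\mathbb Ee^{-U_t/M}\le\exp\big(-(1-e^{-1})/(8M)\big).$$
Markov's inequality gives $\sum_tU_t\ge n/16$, except with probability $e^{-n/(200\sqrt d)}$. Outside this event, a complete epoch has

$$
\sum_{t\le n}\delta_t\ge n/80. \tag{3}
$$

This also holds when $q=1$. For large $C_0$, the two failure probabilities sum to at most $\beta/(2J)$.

*Step 3: the lower bound rises.* Put $\Phi=\sum_t\phi_t$. Each agent supplies at most $2qn$ tangents, so $\Phi$ is $(5Nn/\Delta)$-Lipschitz. Shrink $\mathcal X$ toward a minimizer of $\Phi$ by the factor $\rho=\Delta/(3200N)$. On the resulting set, $\Phi\le\min\Phi+n/320$. Lemma 3 and (3) give $\min\Phi\ge n/160$.

Let $\check f_i$ be the maximum of $\ell_i$ and agent $i$'s new tangents. Since $\ell\ge0$, everywhere on $\mathcal X$ we have
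$$
\frac n{160}\le\Phi\le\frac n\Delta\Big(\ell+2\sum_i(\check f_i-\ell_i)\Big)\le\frac{2n}\Delta\Big(\sum_i\check f_i-\underline f\Big).
$$
By the minimax theorem, step 3 of the algorithm attains the lower bound $\min_{\mathcal X}\sum_i\check f_i$. This is at least $\underline f+\Delta/320$, as required. The last assertion of the theorem follows from Lemma 4. □

**Proof of Theorem 2.** We return to the original scale. For $x\in\mathcal X$,
$$\tfrac{N\mu}2\|x-x^\star\|^2\le f(x)-f^\star\le NL\|x-x^\star\|,$$
so $\|x-x^\star\|\le2L/\mu$.

Let $k$ be the least positive integer with $2^k\ge\log_2(NT)$, and put $R_k=2L/\mu$. For $j=k,\dots,1$, apply Theorem 1 with budget $\lfloor T/2^j\rfloor$ and failure probability $\beta/k$. Run it on the intersection of $\mathcal X$ with the ball of radius $R_j$ about the previous output, starting from any feasible point. This is permitted because $2^k=\mathcal O(\Lambda)$.

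If that ball contains $x^\star$, the error is at most $C2^j\psi LR_j$. With $a=2C\psi L/(N\mu)$, the next ball therefore contains $x^\star$ if $R_{j-1}^2=2^jaR_j$. Since $R_k/a\le NT$, this recursion gives
$$
\log_2\frac{R_0}a=\sum_{j=1}^kj2^{-j}+2^{-k}\log_2\frac{R_k}a\le3.
$$
The final error is at most $N\mu R_0^2/2\le32N\mu a^2$, which is the stated bound. □

## C PROOF OF THEOREM 4

Each step takes $2m+2$ evaluation rounds and $\mathcal O(1)$ broadcasts. The tangents take $md$ further evaluation rounds per epoch. The total is at most $d+2+4mnJ+\mathcal O(nJD)\le T$ rounds. Also $m\ge C\Lambda$ and $\varepsilon=\mathcal O(\Lambda^3d^{5/2}/T)$.

Put $\kappa=1/2000$. As in Appendix B, it suffices to show that a complete epoch raises $\underline f$ by $\kappa\Delta/5$, except with probability $\beta/(2J)$. Each exceptional event below has probability at most $Nne^{-cm}$ or $e^{-cn}$, which is small enough.

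Write $\|v\|_t=\|\Omega_t^{-1/2}v\|$. Using the $r_i,g_i$ of step $t$, define
$$
h_{i,t}(y)=(r_i+\langle g_i,y-x_t\rangle)_+,\qquad H_t=\ell+\sum_ih_{i,t}.
$$
Then $0\le h_{i,t}\le5$ on $\mathcal X$, and $H_t$ is $3N$-Lipschitz.

*Step 1: noise.* Let $\Gamma=\sum_i\|\Omega_t^{1/2}g_i\|$. By Khintchine's inequality, $|\langle g_i,u_j\rangle|$ has mean at least $\|\Omega_t^{1/2}g_i\|/\sqrt2$. Its second moment is $\|\Omega_t^{1/2}g_i\|^2$. The lower-tail bound for nonnegative variables shows that its average over $j$ is at least $\|\Omega_t^{1/2}g_i\|/2$, except with probability $e^{-cm}$.

Call step $t$ *good* if this holds for all $i$. All steps are good except with probability $Nne^{-cm}$.

At a good step, $\Gamma\le2\hat\Gamma+2N\nu$, and hence $\sqrt{\Gamma/m}\le2s_t/C_1$. Since $\Omega_t\preceq I$ and $\|g_i\|\le2$, we have $\sum_i\|\Omega_t^{1/2}g_i\|^2\le2\Gamma$. Define
$$
\xi_t(v)=\Big|\sum_{i\in S}\langle\hat g_i-g_i,v\rangle\Big|+\Big|\sum_{i\notin S}\langle\hat g_i-g_i,v\rangle\Big|.
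$$
For $\|v\|_t\le5$, measurement errors contribute at most $5N\nu\sqrt d\le\kappa s_t/10$ to $\xi_t(v)$. Apply (F4) to the vectors $\Omega_t^{1/2}g_i$ and $\Omega_t^{-1/2}v$, conditionally on everything before (c3). For large $C_1$, at every good step,

$$
\mathbb E\exp\frac{\xi_t(v)}{\kappa s_t}\le2\qquad\text{whenever }\|v\|_t\le5. \tag{4}
$$

*Step 2: progress.* Consider a good step that does not end the epoch. If $s_t\le2\Delta$, then $\phi_t(x_t)\ge(f(x_t)-\underline f)/(2\Delta)\ge3/8$. Lemma 2(i) gives $\delta_t\ge1/50$.

If $s_t>2\Delta$, we use $m\Delta\ge C_2n\sqrt d$ with $C_2\ge8C_1^2$ to obtain
$$
\hat\Gamma\ge\frac{ms_t^2}{4C_1^2}\ge\frac{m\Delta s_t}{2C_1^2}\ge4n\sqrt d\,s_t.
$$
The selected direction has $\|u\|_t=\sqrt d$. By (4), with probability at least $1/2$ we have $\xi_t(u)\le\sqrt d\,s_t$, and then
$$
\langle\nabla\hat a_S-\nabla\hat a_{\mathcal V\setminus S},u\rangle\ge\hat\Gamma-N\nu-\sqrt d\,s_t\ge2n\sqrt d\,s_t.
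$$
Since $\|\Sigma_t^{-1/2}u\|\le n\sqrt d$, one of the two groups $A$ has $\|\Sigma_t^{1/2}\nabla\hat a_A\|\ge s_t$. Also $\hat a_A(x_t)\ge0$, so Lemma 2(iii) gives $\delta_t\ge1/50$.

Thus $\delta_t\ge1/50$ with conditional probability at least $1/2$ in both cases. By Azuma's inequality, outside an event of probability $e^{-n/8}$, a complete epoch of good steps has

$$
\sum_t\delta_t\ge n/200. \tag{5}
$$

*Step 3: removing the noise.* Call $y\in\mathcal X$ *bad* if the sum of $\xi_t(y-x_t)/s_t$ over the good steps with $\|y-x_t\|_t\le5$ exceeds $2\kappa n$. By (4), each fixed $y$ is bad with probability at most $2^ne^{-2n}\le e^{-n}$. By Fubini's theorem and Markov's inequality, the bad points have relative volume at most $e^{-n/2}$, except with probability $e^{-n/2}$.

Suppose that $y$ is not bad and that $\sum_tH_t(y)\le2\kappa n\Delta$. We show by induction that $\sum_{s\le t}\phi_s(y)\le4\kappa n$ for all $t$.

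If this holds before step $t$, then $w_t(y)\ge e^{-d/2-4\kappa n}\ge e^{-n}\sup w_t$. Lemma 2(iv) gives $\|y-x_t\|_t^2\le4+16<25$. Hence all steps up to $t$ are counted in the definition of a bad point. The induction closes by summing the inequalities
$$\phi_s(y)\le\frac{H_s(y)}\Delta+\frac{\xi_s(y-x_s)}{s_s}.$$

We conclude that

$$
\frac1n\sum_tH_t\ge\kappa\Delta\quad\text{on }\mathcal X. \tag{6}
$$

Indeed, suppose (6) fails at some point. Shrink $\mathcal X$ toward that point by $\rho=\kappa\Delta/(6N)$. On the resulting set, $\sum_tH_t\le2\kappa n\Delta$. At least half of this set is not bad, because $\rho^d\ge2e^{-n/2}$. Lemma 3 then gives $\sum_t\delta_t\le4\kappa n+n/1000$, contradicting (5).

*Step 4: the sampled tangents.* Let $t_{ij}$ be the indices drawn by agent $i$, and put
$$
\hat H=\ell+\frac1m\sum_{i,j}h_{i,t_{ij}}.
$$
For fixed $y$, the random summands are independent and lie in $[0,5/m]$. By (6), $\mathbb E\hat H(y)\ge\kappa\Delta$. For large $C_2$, Chernoff's bound gives
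$$\mathbb P\big(\hat H(y)<\kappa\Delta/2\big)\le e^{-m\kappa\Delta/40}\le e^{-n}.$$
The set $\mathcal X$ has a net of mesh $\kappa\Delta/(12N)$ with at most $e^{n/2}$ points, and $\hat H$ is $3N$-Lipschitz. Therefore $\hat H\ge\kappa\Delta/4$ on $\mathcal X$, except with probability $e^{-n/2}$.

Define $\check f_i$ as in Appendix B. By Lemma 1, $h_{i,t_{ij}}\le\check f_i-\ell_i+2\nu$. Thus
$$\sum_i\check f_i\ge\underline f+\hat H-2N\nu\ge\underline f+\kappa\Delta/5,$$
and step 3 of the algorithm raises the lower bound as required.

The other branch of $\psi'$ is Lemma 4, whose method is synchronous once $T\ge2nD$. The proof of Theorem 2 applies unchanged with $\psi'$ in place of $\psi$. □

## D PROOF OF THEOREM 3

Up to logarithms, Lemma 6 is due to Zhang et al. (2026), as is the approach of tracking posterior means for a random support function. We first bound the effect of one exact linear measurement.

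**Lemma 5** *Let $v$ be $1$-strongly log-concave on an affine subspace, and suppose that $Y=\langle v,x\rangle$ has density $\varrho$. Put $W=\ln(\|\varrho\|_\infty/\varrho(Y))$. Then $\|\mathbb E[v\mid Y]-\mathbb Ev\|\le C+W$ and $\mathbb Ee^{W/2}\le2$.*

*Proof.* Translate so that $\mathbb Ev=0$. For a unit vector $w$, put
$$\varrho_w(y)=\varrho(y)\,\mathbb E[e^{\langle w,v\rangle}\mid Y=y].$$
This function is log-concave by (F2). Its integral lies in $[1,\sqrt e]$ by Jensen's inequality and (F3). By (F2) and Chebyshev's inequality, half of its mass lies in an interval $I$ of length $C/\|\varrho_w\|_\infty$. Cauchy–Schwarz and (F3) give
$$
\tfrac12\le\mathbb E\big[e^{\langle w,v\rangle}\mathbf 1_{Y\in I}\big]\le e\,(\|\varrho\|_\infty|I|)^{1/2}.
$$
Hence $\|\varrho_w\|_\infty\le C\|\varrho\|_\infty$. Jensen's inequality now gives $\langle w,\mathbb E[v\mid Y]\rangle\le C+W$ for every $w$.

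If $y_0$ is a mode of $\varrho$, then $\sqrt{\|\varrho\|_\infty\varrho(y)}\le\varrho((y+y_0)/2)$. Integrating proves the second claim. □

**Lemma 6** *Let $d\ge2$ and $d\le Q\le cd^2/\ln^2d$. For every randomized algorithm making $Q$ evaluations, some convex $1$-Lipschitz function on the unit ball forces expected error at least $c\sqrt{d/Q}/\ln d$.*

*Proof.* The hypothesis forces $d$ to be large. Take $K=\lceil C'Q\ln^2d/d\rceil\le d/4$ with $C'$ large. Let $v_1,\dots,v_K$ be independent standard Gaussians conditioned to have norm at most $2\sqrt d$, and put
$$h(x)=\frac{1}{2\sqrt d}\max_j\langle v_j,x\rangle.$$

With probability $1-e^{-cd}$, the matrix with rows $v_j$ has smallest singular value at least $\sqrt d/4$. Some $x$ in the unit ball then has $\langle v_j,x\rangle=-\frac14\sqrt{d/K}$ for all $j$. Since $\min h\le0$ always, $\mathbb E\min h\le-1/(10\sqrt K)$.

Fix the algorithm's randomness. At a query $x$, put $Y_j=\langle v_j,x\rangle$. Reveal $M=\max_jY_j$ together with the least maximizing index $j^*$. This conditions $v_{j^*}$ on $Y_{j^*}=M$ and each other $v_j$ on $Y_j\le M$. Strictness is immaterial, since each $Y_j$ is either constant or has a density. By induction, the posterior is a product of Gaussians restricted to convex subsets of affine subspaces. Each factor is therefore $1$-strongly log-concave.

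We bound the change of the posterior means in one query. By Lemma 5, the mean of $v_{j^*}$ moves by at most $C+\max_jW_j$, where $W_j=0$ if $Y_j$ is constant. This bound has second moment at most $C\ln^2d$.

For the other indices, let $\pi_j$ be the probability before the query that $Y_j$ exceeds the realized value $M$. Put $\lambda_j=-\ln(1-\pi_j)$. The product $\prod_j(1-\pi_j)$ is the distribution function of $M$ evaluated at $M$. Hence $\sum_j\lambda_j$ is stochastically dominated by a standard exponential variable.

By (F3), conditioning on an event of probability $\alpha$ moves a mean by at most $\sqrt{2\ln(1/\alpha)}$. If $\pi_j\ge1/2$, the move is thus at most $2\lambda_j$. If $\pi_j<1/2$, applying the bound to the complementary event shows that the move is at most
$$2\pi_j\sqrt{2\ln(1/\pi_j)}\le C(\lambda_j+1/K)\sqrt{\ln d}.$$
These moves sum to at most $C(1+\sum_j\lambda_j)\sqrt{\ln d}$.

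The posterior mean of $\sum_jv_j$ is therefore a martingale that starts at zero and has increments of second moment at most $C\ln^2d$. A maximum is at least the average, so for large $C'$,
$$
\mathbb Eh(\hat x)\ge-\frac{C\sqrt Q\ln d}{K\sqrt d}\ge-\frac1{20\sqrt K}.
$$
The expected error is at least $1/(20\sqrt K)$, which proves the lemma. □

**Proof of Theorem 3.** (i) Give the function $h$ to $k=\min\{N,\lfloor cd^2/(T\ln^2d)\rfloor\}$ agents and the zero function to the rest. The network makes at most $kT$ evaluations of $h$, and $f=kh$. By Lemma 6, the error is at least $c\sqrt{kd/T}/\ln d\ge c\underline\psi$. Rescaling gives the claim.

(ii) Part (i) with Lipschitz constant $L/2$ gives an error of at least $c'LR\underline\psi$, where we may take $c'\le1/2$. Choose $R=c'L\underline\psi/(N\mu)\le L/(2\mu)$ and add $\frac\mu2\|x\|^2$ to every cost. The costs are now $\mu$-strongly convex and $L$-Lipschitz on $\mathcal X$, and their values carry the same information as before. Optimality gaps change by at most $N\mu R^2/2=c'LR\underline\psi/2$. The error is thus at least $c'^2L^2\underline\psi^2/(2N\mu)$.

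(iii) Let $f_i(x)=\langle v_i,x\rangle$ with independent uniform unit vectors $v_i$, and put $V=\sum_iv_i$. The posterior mean of $v_i$ is its projection onto the span of agent $i$'s queries. By rotational invariance, the martingale increments due to that agent have total second moment at most $T/d$. Hence $\mathbb Ef(\hat x)\ge-\sqrt{NT/d}\ge-\sqrt N/2$.

On the other hand, $\mathbb E\|V\|^2=N$ and $\mathbb E\|V\|^4\le3N^2$. Hölder's inequality gives $\mathbb Ef^\star=-\mathbb E\|V\|\le-\sqrt{N/3}$. The difference is at least $c\sqrt N$. □
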